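\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\oful}{\textsc{oful}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Elliptical Potentials with Forgetting:\\ Optimal Confidence Sets for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $O(d\sqrt T\log T)$ regret bound of optimistic linear bandit algorithms pays for the log-determinant twice, once in the elliptical potential and once in the confidence radius. We remove it from the radius. When each observation is weighted by a power of the current determinant, least squares has a time-uniform confidence ellipsoid of squared radius $O(d+\log(\log T/\delta))$ under arbitrary adaptive sampling, and the elliptical potential at most doubles. Optimism then attains the minimax rate $d\sqrt{T\log T}$ as soon as $d\ge \log(\log T/\delta)$. The construction extends to log-concave likelihoods. We also prove that the usual statistics cannot achieve this: with any valid confidence set computed from the Gram matrix and the least-squares estimate, optimism has worst-case regret $\Omega(d\sqrt T\log T)$.
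\end{abstract}

\section{Introduction}

Optimistic algorithms for linear bandits, such as \oful~\cite{abbasi2011}, rest on two facts about the regularized Gram matrix $V_t$ of the past actions $u_s\in\R^d$. The Elliptical Potential Lemma bounds $\sum_{t\le T}\|u_t\|^2_{V_t^{-1}}$ by a log-determinant, of order $d\log T$. The self-normalized inequality bounds the squared estimation error, in the norm of $V_t$, by the same log-determinant. The squared widths of the confidence intervals therefore sum to $d^2\log^2T$, and the regret bound is $d\sqrt T\log T$. The minimax lower bound for changing action sets is only $d\sqrt{T\log T}$ \cite{li2019}.

Neither fact can be improved by itself: see \cite{li2019} for the first, and \cite{lattimore2023,chen2026} for the second. Carpentier, Vernade and Abbasi-Yadkori \cite{carpentier2020} proposed to vary the potential, and showed that the logarithm disappears from $\sum_t\|u_t\|^2_{V_{t+1}^{-p}}$ when $p>1$. This raises the question of whether another potential can improve the \emph{product} of the two bounds.

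In this note we show that no function of $V_t$ can, and that the potential of the matrix
\[
W_{t+1}=W_t+\det(W_t/\lambda)^{1/(2d)}\,u_tu_t^\top,\qquad W_1=\lambda I,
\]
does. It yields valid confidence ellipsoids whose squared widths sum to $d^2\log T$, which is optimal.

The idea comes from the case $p=2$ of \cite{carpentier2020}. In coordinates where $V_s=I$, their proof gives
\[
\sum_{t\ge s}u_t^\top V_{t+1}^{-1}V_sV_{t+1}^{-1}u_t\le d .
\]
So all the data collected before round $s$ account for at most $d$ units of the future potential. This suggests that a learner can afford to forget a constant fraction of its data whenever the potential has grown by $d$. Errors caused by adaptive sampling then have no time to accumulate.

The regret rate $d\sqrt{T\log T}$ is already attained by algorithms that keep no confidence set \cite{foster2020,zhang2022}, and up to iterated logarithms by a layered algorithm for oblivious action sets \cite{li2021}. For a fixed action set the rate is $d\sqrt T$ \cite{wang2026}. Recent papers question the need for valid sets \cite{benyahmed2026}, relax optimism \cite{quasi2026} or randomize \cite{random2026}, while the tighter valid sets of \cite{flynn2023} keep the worst-case bound $d\sqrt T\log T$. Our contribution is to reach the optimal rate with sets that contain the parameter at all times. Such sets are what one needs to certify each action, to abstain, or to respect a safety constraint.

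Weighted least squares is itself classical. Data-dependent weights appear in adaptive control \cite{fortescue1981,guo1996}, deterministic discounting in non-stationary bandits \cite{russac2019}, and adaptively weighted likelihood ratios in \cite{emmenegger2023}. To our knowledge, the choice of weights above and its effect on the radius are new.

\section{Setting and problem}

Let $(\cF_t)_{t\ge1}$ be a filtration. In round $t$ we observe an $\cF_t$-measurable vector $u_t\in\R^d$ with $\|u_t\|_2\le1$, and then
\[
y_t=\ip{u_t}{\theta_*}+\eta_t,\qquad \|\theta_*\|_2\le 1 .
\]
The noise $\eta_t$ is $\cF_{t+1}$-measurable and satisfies $\E[e^{x\eta_t}\mid\cF_t]\le e^{x^2/2}$ for all $x\in\R$. We call $(u_t)$ a \emph{design}. It may depend on the past in any way. We fix $\lambda=2d$ and write
\[
A_t=\sum_{s<t}u_su_s^\top,\qquad b_t=\sum_{s<t}u_sy_s,\qquad V_t=\lambda I+A_t ,
\]
\[
\gamma_T=\log\det(V_{T+1}/\lambda)\le d\log\Big(1+\frac{T}{2d^2}\Big).
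\]
Throughout, $\|x\|_M^2=x^\top Mx$, and $c,C$ denote positive universal constants.

A \emph{confidence rule} is a measurable map from $(u_s,y_s)_{s<t}$ to a closed set $C_t\subseteq\R^d$. It is \emph{$\delta$-valid} if, for every parameter, design and noise as above,
\[
\Prob(\theta_*\in C_t\text{ for all }t\ge1)\ge1-\delta .
\]
We measure its precision along the design by
\[
\cE_T=\sum_{t=1}^T\min(4,\omega_t^2),\qquad \omega_t=\sup_{\theta,\theta'\in C_t}\ip{u_t}{\theta-\theta'},
\]
with $\omega_t=0$ if $C_t$ is empty. The ellipsoids of \cite{abbasi2011} give $\cE_T\le C(d+\gamma_T+\log(1/\delta))\gamma_T$.

In a linear bandit, $u_t$ is chosen from a compact subset $\mathcal A_t$ of the unit ball, which may also depend on the past. The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\max_{u\in\mathcal A_t}\ip{u-u_t}{\theta_*}$. The \emph{optimistic policy} of a rule maximizes $\sup_{\theta\in C_t}\ip u\theta$ over $u\in\mathcal A_t$. The following standard lemma explains why we study $\cE_T$.

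\begin{lemma}\label{lem:regret}
If $\theta_*\in C_t$ for all $t$, the optimistic policy satisfies $r_t\le\min(2,\omega_t)$ for all $t$, and $R_T\le\sqrt{T\cE_T}$ for all $T$.
\end{lemma}
\begin{proof}
We have $\max_{u\in\mathcal A_t}\ip u{\theta_*}\le\sup_{\theta\in C_t}\ip{u_t}\theta\le\ip{u_t}{\theta_*}+\omega_t$. Also $r_t\le2$. The second claim is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Main results}

Starting from $W_1=\lambda I$, define
\[
w_t=\det(W_t/\lambda)^{\frac1{2d}},\qquad W_{t+1}=W_t+w_tu_tu_t^\top,\qquad
\hat\theta_t=W_t^{-1}\sum_{s<t}w_su_sy_s .
\]
These quantities are updated in $O(d^2)$ operations per round, like those of \oful. For $\delta\in(0,1)$ let
\begin{equation}\label{eq:beta}
\beta_t=2d+6\log\frac{(3+\log w_t)^2}{\delta}.
\end{equation}

\begin{theorem}[Elliptical potential with forgetting]\label{thm:main}
The rule
\[
C_t=\big\{\theta:\ \|\theta-\hat\theta_t\|^2_{W_t/w_t}\le\beta_t\big\}
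\]
is $\delta$-valid. For every design and every $T$, we have $\log w_{T+1}\le\gamma_T/d$ and
\[
\cE_T\le10\,\beta_T\,\gamma_T\le C\Big(d+\log\frac{\log(3T)}{\delta}\Big)\,d\log\Big(1+\frac T{2d^2}\Big).
\]
\end{theorem}

By Lemma~\ref{lem:regret}, with probability at least $1-\delta$ the optimistic policy satisfies, for all $T$,
\begin{equation}\label{eq:regret}
R_T\le C\sqrt{\Big(d+\log\frac{\log(3T)}{\delta}\Big)\,dT\log\Big(1+\frac T{2d^2}\Big)} .
\end{equation}
This is $O(d\sqrt{T\log T})$ when $d\ge\log(\log T/\delta)$. If $d\ge\log T$, the choice $\delta=1/T$ gives the same bound in expectation.

Running one copy of the rule per accuracy level, a device taken from \cite{auer2002,he2021}, removes the horizon altogether.

\begin{corollary}\label{cor:pac}
There is a $\delta$-valid rule such that, for every infinite design and every $\varepsilon\in(0,1]$,
\[
\#\{t:\omega_t>\varepsilon\}\le C\,\frac{d\,d_\varepsilon}{\varepsilon^2}\log\frac{2d_\varepsilon}{d\,\varepsilon},
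\qquad\text{where } d_\varepsilon=d+\log\frac{\log(4/\varepsilon)}{\delta}.
\]
With probability at least $1-\delta$, its optimistic policy obeys the same bound on $\#\{t:r_t>\varepsilon\}$ for all $\varepsilon$.
\end{corollary}

The uniform-PAC bound of \cite{he2021} has a higher power of the logarithm.

The construction does not depend on the loss being quadratic. Let $\Theta\subset\R^d$ be a convex body containing $\theta_*$, and let $\nu$ be the uniform probability on it. Suppose that, given $\cF_t$, the observation $y_t$ has density $p_t(\cdot\mid\theta_*)$ in a known $\cF_t$-measurable family of densities. Suppose also that $\ell_t(\theta)=-\log p_t(y_t\mid\theta)$ is finite, continuous and convex on $\Theta$. This covers logistic, multinomial and Poisson regression, and censored models such as probit and Tobit regression with known variance. For a function $L$ on $\Theta$ and $w>0$, put
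\[
\bar L=L-\min_\Theta L,\qquad J(L,w)=d\log w-\log\int e^{-\bar L/w}\,d\nu .
\]
The functional $J$ replaces the log-determinant. Starting from $L_1=0$ and $w_1=1$, define
\[
L_{t+1}=L_t+w_t\ell_t,\qquad w_{t+1}=\max\big(w_t,\ e^{J(L_{t+1},w_t)/(2d)}\big).
\]

\begin{theorem}[Log-concave likelihoods]\label{thm:general}
Let $\beta_t$ be given by \eqref{eq:beta} with these weights. With probability at least $1-\delta$, for all $t$,
\[
\theta_*\in C_t=\{\theta\in\Theta:\ \bar L_t(\theta)\le w_t\beta_t\}.
\]
Moreover $w_{t+1}\le e(1+B_t/d)$, where $B_t=\sum_{s\le t}\max_\Theta\bar\ell_s$.
\end{theorem}

The weighted deviance $\bar L_t(\theta_*)/w_t$ is thus of order $d$, as in Wilks' theorem, although the sampling is arbitrary. The unweighted radius of \cite{lee2024} is of order $d\log T$. Since the weights grow at most linearly in $B_t$, they change the usual logarithmic bound on an elliptical potential by a constant factor only.

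We illustrate this on logistic bandits. Here $\Theta$ is the ball of radius $S\ge1$, and $y_t$ is Bernoulli with mean $\mu(\ip{u_t}{\theta_*})$, where $\mu(z)=1/(1+e^{-z})$. Let $z_t^*=\max_{u\in\mathcal A_t}\ip u{\theta_*}$ and $\kappa=1/\mu'(S)$.

\begin{corollary}\label{cor:logistic}
With probability at least $1-\delta$, the optimistic policy of the sets $\bigcap_{s\le t}C_s$ satisfies, for all $T$,
\[
\sum_{t=1}^T\big(\mu(z_t^*)-\mu(\ip{u_t}{\theta_*})\big)\le C\sqrt{H_T\sum_{t=1}^T\mu'(z_t^*)}+C\kappa H_T,
\]
where $H_T=\big(d+\log\frac{\log(3ST)}\delta\big)\,d\log(2ST)$.
\end{corollary}

In the leading terms of \cite{abeille2021,lee2024}, the counterpart of $H_T$ is of order $d^2\log^2T$. The four results above are proved in Section~\ref{sec:proof}.

\subsection{Discussion on the optimality of the weighted ellipsoids}

Two questions remain: whether $\cE_T$ can be made smaller still, and whether the weights are needed. For the lower bounds we ask much less than validity. A rule is \emph{honest} if $\Prob(\theta_*\in C_t)\ge3/4$ for each fixed $t$, each $\|\theta_*\|_2\le1$ and each design, when the noise is standard Gaussian.

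A \emph{Gram rule} is a rule for which $C_t$ is a function of $(t,A_t,b_t)$. It may be tuned to $d$ and $T$. Equivalently, it sees the data only through the Gaussian likelihood. Examples are the ellipsoids of \oful, mixtures of likelihood ratios with any fixed prior, and all the sets that produce a bonus $r(t,V_t)\|u\|_{V_t^{-p}}$ around the ridge estimate, for any power $p$ and any function $r$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,T_0>0$ such that the following holds for all $d\ge3$ and $T\ge\max(T_0,d^{16})$, with standard Gaussian noise.
\begin{enumerate}
\item[(a)] For every honest rule, there are a parameter and a design such that $\E\,\cE_T\ge c\,d^2\log T$.
\item[(b)] For every honest Gram rule, there is a linear bandit with at most two actions per round on which its optimistic policy has
\[
\E\,\cE_T\ge c\,d^2\log^2T\qquad\text{and}\qquad \E R_T\ge c\,d\sqrt T\log T .
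\]
\end{enumerate}
\end{theorem}

Part (a) shows that Theorem~\ref{thm:main} is optimal up to a constant when $d\ge\log(\log T/\delta)$. Part (b) shows that the classical bound is tight for \oful{} and for every other honest Gram rule. Its proof combines the geometrically growing design of \cite{li2019} with a design that encodes the past noise, an idea due to \cite{lattimore2023} with roots in \cite{lai1982}. The additional step is to make both effects occur in a constant fraction of all rounds. At each such round, the statistics $(A_t,b_t)$ of an ordinary experiment could have come from a forged experiment in which least squares is badly biased.

\begin{proof}
We let $T\to\infty$. All terms $o(\cdot)$, $o_P(\cdot)$ and $O_P(\cdot)$ are uniform over $3\le d\le T^{1/16}$, over the index $k$ below and over the rule.

\emph{Step 1: two conventions.}
Fix a unit vector $e_0$, and draw $\theta_*$ from the uniform law $\pi$ on the ball of center $\frac34e_0$ and radius $\frac14$. It suffices to prove the bounds on average over $\pi$. This ball and its translate by a small vector $\xi$ share a ball of radius $\frac14-\frac12\|\xi\|_2$. So translation by $\xi$ moves $\pi$ by at most $2d\|\xi\|_2$ in total variation, and we obtain the following fact.
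\begin{quote}
$(\star)$ If $(Y,\xi)$ is independent of $\theta_*$ and $\|\xi\|_2=o_P(1/d)$, then the law of $(Y,\theta_*+\xi)$ is within $o(1)$ of $\mathrm{Law}(Y)\otimes\pi$ in total variation.
\end{quote}
To \emph{measure} a nonzero vector $u$ of any length means to play $u/\sqrt j$ for $j=\lceil\|u\|_2^2\rceil$ rounds. This adds $uu^\top$ to the Gram matrix and $u\eta$ to $\sum_su_s\eta_s$, where $\eta$ is a fresh standard Gaussian. By measuring scaled eigenvectors, any matrix $M\succeq0$ can be added to the Gram matrix in at most $\tr M+d$ rounds.

\emph{Step 2: the bandit.}
Let $m=\lfloor(d-1)/2\rfloor$ and $q=d-1-m$, so that $q\ge m\ge d/4$. Set
\[
N=\lfloor T/6\rfloor,\quad \rho=\frac{\log T}{4N},\quad v_k=T^{1/4}(1+\rho)^{k-1},\quad s_k=q\rho v_k,\quad \Lambda=T^{3/4},
\]
\[
h=\big\lfloor\tfrac18\log_{16}T\big\rfloor,\quad n=mh,\quad \tau_k=\frac1{10}\sqrt{\frac n{v_k}},\quad
\Delta=\frac{\sqrt{s_k}\,\tau_k}4=\frac{\sqrt{q\rho n}}{40}.
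\]
For $k\le N$ we have $T^{1/4}\le v_k\le T^{1/2}$ and $s_k=o(1)$, as well as
\begin{equation}\label{eq:scales}
\tau_k=o(1/d),\qquad \sqrt{d/v_k}=o(\tau_k).
\end{equation}
Draw a uniform $m$-dimensional subspace $E$ of $e_0^\perp$, and let $F$ be its orthogonal complement in $e_0^\perp$. Write $P_E,P_F$ for the orthogonal projections. Draw $z_1,\dots,z_N$ independently and uniformly on the unit sphere of $F$, and put
\begin{equation}\label{eq:G}
G_k=\Lambda P_E+v_1(P_F+e_0e_0^\top)+\sum_{j<k}s_j\,(z_jz_j^\top+e_0e_0^\top).
\end{equation}
This matrix is block diagonal on $E\oplus F\oplus\R e_0$, and its blocks on $E$ and $\R e_0$ are at least $v_k$. Its block on $F$ has mean $v_kI$, because $\rho\sum_{j<k}v_j=v_k-v_1$. The variance of that block in Frobenius norm is at most $\sum_{j<k}s_j^2\le q^2\rho v_k^2=o(v_k^2)$. Hence
\begin{equation}\label{eq:iso}
G_k|_F=v_k\,(I+o_P(1))\quad\text{in operator norm.}
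\end{equation}
Also $\tr G_k\le3d\Lambda=o(T)$.

In the first $\lfloor T/2\rfloor$ rounds the action sets are singletons. They build the Gram matrix $G_1$, and then equal $\{0\}$. There follow $N$ tests of three rounds each, and the remaining action sets are $\{0\}$. For test $k$, choose $\phi\in[-\pi/4,\pi/4]$ so that
\[
x_k=\sqrt{s_k}\,(\cos\phi\;z_k+\sin\phi\;e_0)\quad\text{satisfies}\quad\ip{x_k}{\theta_*}=-\Delta .
\]
This is possible by continuity, since $\ip{e_0}{\theta_*}\ge\frac12$, $|\ip{z_k}{\theta_*}|\le\frac14$ and $\Delta/\sqrt{s_k}=o(1)$. The first round of the test offers $\{0,x_k\}$. The second forces the action that was declined. The third forces $\sqrt{s_k}(-\sin\phi\;z_k+\cos\phi\;e_0)$. Whatever the policy does, the Gram matrix at the start of test $k$ is $G_k$.

Fix $k$, and let $t$ be the first round of test $k$. Write $\bar\theta=G_k^{-1}b_t=\theta_*+\xi$ for the least-squares estimate. Given $\theta_*$, $E$ and the $z_j$, each vector of a fixed list has been played once with fresh noise, so $\xi\sim\mathcal N(0,G_k^{-1})$. Thus $(G_k,z_k,\xi)$ is independent of $\theta_*$, and by \eqref{eq:scales} and \eqref{eq:iso},
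\begin{equation}\label{eq:small}
\|\xi\|_2=O_P\big(\sqrt{d/v_k}\big)=o_P(\tau_k).
\end{equation}

\emph{Step 3: the forged experiment.}
We now describe another design of length $t-1$. Draw a uniform orthonormal frame $g_0,\dots,g_m$ in $e_0^\perp$. Measure the $n$ vectors given by Lemma~\ref{lem:steer} with $v=v_k$, and let $A',Z',f$ be as in that lemma. Let $E$ be the orthogonal complement of $f$ in the span of the frame, and let $F$ be the orthogonal complement of $E$ in $e_0^\perp$.

In the coordinates of the frame, this construction depends only on the noise. So $E$ is uniformly distributed and, given $E$, the vector $f$ is uniform on the unit sphere of $F$. Draw $z_1,\dots,z_{k-1}$ independently and uniformly on that sphere, define $G_k$ by \eqref{eq:G}, and set $z_k=-f$. The pair $(G_k,z_k)$ has the same law as in Step 2.

The matrix $A'$ is supported on $E\oplus\R f$, and $mv_k16^h\le\Lambda$. Lemma~\ref{lem:steer} therefore gives
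\[
A'\preceq2(f^\top A'f)\,ff^\top+2\tr(A')\,P_E\preceq\tfrac12v_k\,ff^\top+\Lambda P_E .
\]
By \eqref{eq:iso}, we have $A'\preceq G_k$ with probability $1-o(1)$. In that case add $G_k-A'$ to the Gram matrix, and let $Z''\sim\mathcal N(0,G_k-A')$ be the resulting noise term. Otherwise put $Z''=0$. Then play $0$ until round $t-1$. This fits, because at most $\tr G_k+n+d=o(T)$ rounds have been used.

Define $\xi=G_k^{-1}(Z'+Z'')$ and $\bar\theta=\theta_*+\xi$. Again $(G_k,z_k,\xi)$ is independent of $\theta_*$, and with probability $1-o(1)$ the statistics $(A_t,b_t)$ equal $(G_k,G_k\bar\theta)$. Let $\tau=\ip f{Z'}/v_k$. Then
\[
\xi=\tau\,v_kG_k^{-1}f+\Lambda^{-1}P_EZ'+G_k^{-1}Z'' .
\]
The mean absolute value of the $n$ noises tends to $\sqrt{2/\pi}\in(\frac12,1)$ in probability. So Lemma~\ref{lem:steer} gives $\tau\in[\tau_k,5\tau_k]$ with probability $1-o(1)$. Since $\E\|Z'\|_2^2=\E\tr A'\le\Lambda$, the second term is $O_P(\Lambda^{-1/2})$. Since $\E\|Z''\|^2_{G_k^{-1}}\le d$, the third is $O_P(\sqrt{d/v_k})$. With \eqref{eq:scales} and \eqref{eq:iso}, we obtain
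\begin{equation}\label{eq:forged}
\|\theta_*-\bar\theta-\tau z_k\|_2=o_P(\tau_k),\qquad\|\xi\|_2=o_P(1/d).
\end{equation}

\emph{Step 4: proof of (b).}
Let $\mathcal B$ be the event that the set assigned by the rule to $(t,G_k,G_k\bar\theta)$ contains a point $\theta$ with
\[
\|\theta-\bar\theta-\tau z_k\|_2\le\tau_k/8\quad\text{for some }\tau\ge\tau_k .
\]
This event depends only on $(G_k,z_k,\bar\theta)$. In the forged experiment it has probability at least $\frac34-o(1)$, by honesty and \eqref{eq:forged}. By $(\star)$, applied to each experiment, the two laws of $(G_k,z_k,\bar\theta)$ are within $o(1)$ of each other. So $\Prob(\mathcal B)\ge\frac34-o(1)$ in the bandit of Step 2 as well.

There, \eqref{eq:small} gives $\|\bar\theta-\theta_*\|_2\le\tau_k/8$ with probability $1-o(1)$. When this and $\mathcal B$ both hold, some $\theta\in C_t$ satisfies
\[
\ip{x_k}{\theta-\theta_*}\ge\sqrt{s_k}\,\tau_k\Big(\frac1{\sqrt2}-\frac14\Big)>\Delta .
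\]
Then $\ip{x_k}\theta>0$, so the optimistic policy prefers $x_k$ to $0$ and has regret $\Delta$. If in addition $\theta_*\in C_t$, then $\omega_t\ge\Delta$. Using honesty once more and summing over $k$,
\[
\E R_T\ge\big(\tfrac34-o(1)\big)N\Delta,\qquad\E\,\cE_T\ge\big(\tfrac12-o(1)\big)N\Delta^2 .
\]
As $N\Delta^2=qmh\log T/6400\ge c\,d^2\log^2T$, this proves (b).

\emph{Step 5: proof of (a).}
Replace test $k$ by the three vectors $\sqrt{s_k}z_k$, $\sqrt{s_k}e_0$ and $0$. The Gram matrices $G_k$ are unchanged, and the design is now independent of $\theta_*$ and of the noise. The history before round $t$ is a function of $(Y,\bar\theta)$, where $Y$ consists of the past vectors and the least-squares residuals. The vector $g=G_k^{1/2}\xi$ is standard Gaussian and independent of $(Y,E,\theta_*)$.

Put $z=-P_Fg/\|P_Fg\|_2$. We have $\Prob(\chi^2_q\le q/200)\le(e/200)^{q/2}\le\frac18$. Hence, by \eqref{eq:iso}, with probability at least $\frac78-o(1)$,
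\[
\ip z{\theta_*-\bar\theta}=\|P_Fg\|_2\;z^\top G_k^{-1/2}z\ge\tfrac1{20}\sqrt{q/v_k}.
\]
By honesty, $\sup_{\theta\in C_t}\ip z{\theta-\bar\theta}\ge\frac1{20}\sqrt{q/v_k}$ with probability at least $\frac58-o(1)$. The pairs $(Y,z)$, $(Y,z_k)$ and $(Y,-z_k)$ have the same law. So $(\star)$ transfers this last statement to $z_k$ and to $-z_k$. Both hold together with probability at least $\frac14-o(1)$, and then $\omega_t\ge q\sqrt\rho/10$. Summing over $k$ and using $Nq^2\rho=\frac14q^2\log T$ proves (a).
\end{proof}

Theorem~\ref{thm:main} is consistent with the pointwise lower bound of \cite{lattimore2023}. Since $W_t/w_t\preceq V_t$, our ellipsoid may be long in a direction that has not been sampled recently. The theorem says that no design can query such directions often. If pointwise widths also matter, one can intersect our ellipsoid with the classical one, at the price of doubling $\delta$.

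\section{Proofs of the main results}\label{sec:proof}

Both theorems are proved by splitting the increment of an error into an increment of a potential and a noise term, each multiplied by $w_t$. Two lemmas from the next section then do the work. Lemma~\ref{lem:power} bounds the weighted sum of the potential increments, and Lemma~\ref{lem:ville} bounds the weighted sum of the noise terms.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\[
J_t=\log\det(W_t/\lambda),\qquad a_t=w_t\|u_t\|^2_{W_t^{-1}},\qquad g_t=\ip{u_t}{\hat\theta_t-\theta_*},
\]
and $Q_t=\|\hat\theta_t-\theta_*\|^2_{W_t}$. Then $J_{t+1}-J_t=\log(1+a_t)\ge0$. So $w_t=e^{J_t/(2d)}$ is nondecreasing, with $w_1=1$, and it is $\cF_t$-measurable.

The vector $W_t(\hat\theta_t-\theta_*)$ increases by $w_tu_t\eta_t$ in round $t$. The Sherman--Morrison formula gives
\[
\frac{Q_{t+1}-Q_t}{w_t}=2g_t\eta_t+a_t\eta_t^2-\frac{(g_t+a_t\eta_t)^2}{1+a_t}=\frac{a_t\eta_t^2+2g_t\eta_t-g_t^2}{1+a_t}.
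\]
Define $X_t$ by
\begin{equation}\label{eq:split}
Q_{t+1}-Q_t=w_t(J_{t+1}-J_t)+2w_tX_t .
\end{equation}
A Gaussian integral, which is one step of the method of mixtures \cite{delapena2009,abbasi2011}, shows that
\[
e^{X_t}=\frac{1}{\sqrt{1+a_t}}\exp\Big(\frac{a_t\eta_t^2+2g_t\eta_t-g_t^2}{2(1+a_t)}\Big)=\int e^{x\eta_t-x^2/2}\;\mathcal N(g_t,a_t)(dx).
\]
Hence $\E[e^{X_t}\mid\cF_t]\le1$. We now sum \eqref{eq:split} and use $Q_1=\lambda\|\theta_*\|_2^2\le2d$. By Lemmas~\ref{lem:power} and~\ref{lem:ville}, with probability at least $1-\delta$, for all $t$,
\[
Q_t\le2d+2d(w_t-1)+6w_t\log\frac{(3+\log w_t)^2}\delta=w_t\beta_t .
\]
This proves validity.

It remains to bound the cost of the weights. They are nondecreasing and at least $1$, so $W_{T+1}\preceq w_{T+1}V_{T+1}$. Taking determinants,
\[
J_{T+1}\le d\log w_{T+1}+\gamma_T=\tfrac12J_{T+1}+\gamma_T .
\]
Therefore $J_{T+1}\le2\gamma_T$ and $\log w_{T+1}\le\gamma_T/d$. Finally, $\omega_t^2=4\beta_ta_t$ with $2\le\beta_t\le\beta_T$, and $\min(\frac12,a)\le\frac54\log(1+a)$ for $a\ge0$. Thus
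\[
\cE_T\le4\beta_T\sum_{t=1}^T\min(\tfrac12,a_t)\le5\beta_TJ_{T+1}\le10\beta_T\gamma_T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
For each $j\ge0$, run a copy of the rule of Theorem~\ref{thm:main} at level $\delta_j=\delta/((j+1)(j+2))$. Feed it $u_t$ if its own width along $u_t$ exceeds $2^{-j}$, and the zero vector otherwise. This is again a design, so the intersection of all the copies is $\delta$-valid.

Let $j$ be the least integer with $2^{-j}\le\varepsilon$. Every round with $\omega_t>\varepsilon$ is fed to copy $j$. Suppose that this copy has received $N$ nonzero vectors, and put
\[
x=N/d^2,\qquad l=\log(1+x),\qquad y=4^jd_\varepsilon/d\ge1 .
\]
Its unweighted log-determinant is at most $dl$ by Lemma~\ref{lem:epl}, and $\log(1/\delta_j)\le Cd_\varepsilon$. Theorem~\ref{thm:main} gives $N4^{-j}\le C(d_\varepsilon+\log(3+l))\,dl$, that is,
\[
x\le C\,y\,l\,\Big(1+\frac{\log(3+l)}{d_\varepsilon}\Big).
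\]
In particular $e^l-1\le Cy(1+l)^2$, so $l\le C\log(2y)$. It follows that $\log(3+l)\le Cd_\varepsilon$. The display then gives $x\le Cy\log(2y)$, which is the claimed bound. The statement on $r_t$ follows from Lemma~\ref{lem:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first check that $J(L,\cdot)$ is nondecreasing when $L$ is convex, by the shrinking argument of \cite{blum1999}. Let $w\le w'$ and $r=w/w'$. The homothety of ratio $r$ centered at a minimizer of $L$ maps $\Theta$ into itself, and multiplies $\bar L$ by at most $r$. Hence
\[
\int e^{-\bar L/w}d\nu\ge r^d\int e^{-\bar L/w'}d\nu ,
\]
which means that $J(L,w)\le J(L,w')$.

Set $J_1=0$ and $J_{t+1}=J(L_{t+1},w_t)$. Then $w_t=\exp(\max_{s\le t}J_s/(2d))$, and $J(L_t,w_t)\ge J_t$ by monotonicity. Let $\nu_t$ be the probability with density proportional to $e^{-L_t/w_t}$ with respect to $\nu$, and define
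\[
X_t=\log\int\frac{p_t(y_t\mid\theta)}{p_t(y_t\mid\theta_*)}\,\nu_t(d\theta)
=\ell_t(\theta_*)+\log\frac{\int e^{-L_{t+1}/w_t}d\nu}{\int e^{-L_t/w_t}d\nu}.
\]
The first expression shows that $\E[e^{X_t}\mid\cF_t]\le1$. The second gives
\[
\bar L_{t+1}(\theta_*)-\bar L_t(\theta_*)=w_t\big(J_{t+1}-J(L_t,w_t)\big)+w_tX_t\le w_t(J_{t+1}-J_t)+w_tX_t .
\]
Summing, Lemmas~\ref{lem:power} and~\ref{lem:ville} give $\bar L_t(\theta_*)\le w_t\beta_t$ for all $t$, with probability at least $1-\delta$.

For the growth of the weights, note that $\bar L_{t+1}\le w_tB_t$ on $\Theta$. With $w'=w_t(1+B_t/d)$,
\[
J_{t+1}\le J(L_{t+1},w')\le d\log w'+d .
\]
So $w_{t+1}\le\max\big(w_t,\sqrt{w_t\,e(1+B_t/d)}\big)$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
We work on the event of Theorem~\ref{thm:general}. Here $B_T\le2ST$, so $w_T\le e(1+2ST)$ and $\beta_T\,d\log(2ST)\le CH_T$.

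Let $t\le T$ and $\theta_*+h\in C_t$. The second difference $L_t(\theta_*+h)+L_t(\theta_*)-2L_t(\theta_*+h/2)$ is at most $2w_t\beta_T$. By Taylor's formula, this reads
\begin{equation}\label{eq:mid}
\sum_{s<t}w_s\ip{u_s}h^2\int_0^1\min(x,1-x)\,\mu'(\ip{u_s}{\theta_*+xh})\,dx\le2w_t\beta_T .
\end{equation}

We will use the following fact twice. Suppose that $K\ge1$, $\alpha_t\in[0,1]$, $\|h_t\|_2\le2S$, and $\sum_{s<t}w_s\alpha_s\ip{u_s}{h_t}^2\le Kw_t$ for all $t\le T$. Then
\begin{equation}\label{eq:count}
\sum_{t=1}^T\min\big(1,\alpha_t\ip{u_t}{h_t}^2\big)\le CKd\log(2ST).
\end{equation}
Indeed, the matrix $M_t=I/(4S^2)+\sum_{s<t}w_s\alpha_su_su_s^\top$ satisfies $\|h_t\|^2_{M_t}\le2Kw_t$. So the $t$-th term is at most $2K\min(1,w_t\alpha_t\|u_t\|^2_{M_t^{-1}})$, and Lemma~\ref{lem:epl} applies.

Call round $t$ \emph{bad} if some $\theta_*+h_t\in C_t$ has $|\ip{u_t}{h_t}|>1$, and \emph{good} otherwise. Take $h_t=0$ in good rounds. By \eqref{eq:mid}, we may apply \eqref{eq:count} with $\alpha_t=1$ and $K=8\kappa\beta_T$. Hence there are at most $C\kappa H_T$ bad rounds, each with regret at most $1$.

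Now let $\theta_*+h_t\in\bigcap_{s\le t}C_s$ be the optimistic parameter of round $t$. Put $\alpha_t=\mu'(\ip{u_t}{\theta_*})$ in good rounds and $\alpha_t=0$ in bad ones. For every good $s\le t$ we have $|\ip{u_s}{h_t}|\le1$. Since $\log\mu'$ is $1$-Lipschitz, the integral in \eqref{eq:mid} is at least $\alpha_s/(4e)$. So \eqref{eq:count} applies with $K=8e\beta_T$, and gives
\[
\sum_{t=1}^T\alpha_t\ip{u_t}{h_t}^2\le CH_T .
\]
In a good round, optimism gives $0\le z_t^*-\ip{u_t}{\theta_*}\le\ip{u_t}{h_t}\le1$. The regret of that round is therefore at most $e\sqrt{\mu'(z_t^*)\,\alpha_t}\,\ip{u_t}{h_t}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Technical Results}

The first lemma is where the logarithm disappears. It compares a sum with an integral, as \cite{carpentier2020} do for each eigenvalue, but applies the comparison to a power of the determinant. The running maximum is handled in the manner of Az\'ema and Yor \cite{azema1979}.

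\begin{lemma}\label{lem:power}
Let $(J_t)$ be real numbers with $J_1=0$. Put $J_t^*=\max_{s\le t}J_s$ and $w_t=e^{J_t^*/(2d)}$. Then for all $t$,
\[
\sum_{s<t}w_s(J_{s+1}-J_s)\le2d\,(w_t-1).
\]
\end{lemma}
\begin{proof}
Let $U_t=2d(w_t-1)-w_t(J_t^*-J_t)$, so that $U_1=0$ and $U_t\le2d(w_t-1)$. It suffices to show that $U_{t+1}-U_t\ge w_t(J_{t+1}-J_t)$. If $J_{t+1}\le J_t^*$, this is an equality. Otherwise, by convexity of the exponential,
\[
U_{t+1}-U_t=2d(w_{t+1}-w_t)+w_t(J_t^*-J_t)\ge w_t(J_{t+1}-J_t^*)+w_t(J_t^*-J_t).\qedhere
\]
\end{proof}

The second lemma combines two known devices: reweighting through Jensen's inequality \cite{emmenegger2023}, and a union bound over geometric scales \cite{howard2021}.

\begin{lemma}\label{lem:ville}
Let $X_t$ be $\cF_{t+1}$-measurable with $\E[e^{X_t}\mid\cF_t]\le1$. Let $w_t\ge1$ be $\cF_t$-measurable and nondecreasing in $t$. With probability at least $1-\delta$, for all $t$,
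\[
\sum_{s<t}w_sX_s\le3w_t\log\frac{(3+\log w_t)^2}{\delta}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E[e^{\alpha X_s}\mid\cF_s]\le1$ for every $\cF_s$-measurable $\alpha\in[0,1]$. So for each integer $k\ge0$,
\[
\exp\Big(e^{-k}\sum_{s<t}w_sX_s\,\mathbf 1\{w_s\le e^k\}\Big)
\]
is a nonnegative supermartingale started at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $(k+1)(k+2)/\delta$ for all $t$ and $k$. Given $t$, take $k=\lceil\log w_t\rceil$. Then all the indicators equal $1$, while $e^k\le3w_t$ and $k+2\le3+\log w_t$.
\end{proof}

The third lemma provides the biased design used in Theorem~\ref{thm:lower}. It is a variant of the construction of \cite{lattimore2023}: the signs of the noise are written into the digits of a direction $f$.

\begin{lemma}\label{lem:steer}
Let $g_0,\dots,g_m$ be orthonormal, let $h\ge1$ be an integer, $n=mh$ and $v>0$. One can measure $n$ vectors $x_{i,l}$ in the span of the $g_i$, each determined by the earlier noises $\eta_{i,j}$, so that the following holds. With $A'=\sum x_{i,l}x_{i,l}^\top$ and $Z'=\sum x_{i,l}\eta_{i,l}$, there is a unit vector $f$ in that span, with coordinates determined by the noises, such that
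\[
f^\top A'f\le\frac v4,\qquad\tr A'\le\frac{mv\,16^h}4,
\]
\[
\frac15\sqrt{\frac vn}\,\sum_{i,l}|\eta_{i,l}|\le\ip f{Z'}\le\frac12\sqrt{\frac vn}\,\sum_{i,l}|\eta_{i,l}| .
\]
\end{lemma}
\begin{proof}
Let $\sigma_{i,l}\in\{-1,1\}$ be the sign of $\eta_{i,l}$. For $i=1,\dots,m$ and $l=1,\dots,h$ in this order, measure
\[
x_{i,l}=\sqrt{\frac v{8h}}\;4^l\,(g_i-c_{i,l}\,g_0),\qquad\text{where } c_{i,l}=\frac1{\sqrt m}\sum_{j=1}^{l-1}4^{-j}\sigma_{i,j}.
\]
We have $|c_{i,l}|\le1/(3\sqrt m)$, which gives the bound on the trace. Let $\tilde f=g_0+\sum_ic_{i,h+1}g_i$ and $f=\tilde f/\|\tilde f\|_2$. Then $1\le\|\tilde f\|_2^2\le10/9$, and
\[
\sigma_{i,l}\ip{\tilde f}{x_{i,l}}=\sqrt{\frac v{8n}}\sum_{j=l}^h4^{l-j}\sigma_{i,l}\sigma_{i,j}\in\sqrt{\frac v{8n}}\,\Big[\frac23,\frac43\Big].
\]
Hence $\sigma_{i,l}\ip f{x_{i,l}}$ lies between $\frac15\sqrt{v/n}$ and $\frac12\sqrt{v/n}$. Summing over $i$ and $l$ gives the other claims.
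\end{proof}

We finally record the classical lemma in the form used above; see \cite[Lemmas 10 and 11]{abbasi2011}.

\begin{lemma}[Elliptical Potential Lemma]\label{lem:epl}
Let $M_1=aI$ with $a>0$, and let $M_{t+1}=M_t+x_tx_t^\top$ for arbitrary $x_t\in\R^d$. Then
\[
\frac12\sum_{t=1}^T\min\big(1,\|x_t\|^2_{M_t^{-1}}\big)\le\log\frac{\det M_{T+1}}{\det M_1}\le d\log\Big(1+\frac{\sum_{t\le T}\|x_t\|_2^2}{da}\Big).
\]
\end{lemma}

\section{Conclusions}

The second logarithm in the analysis of optimism is the price of summarizing adaptive data by their likelihood. No potential of the Gram matrix avoids it, while a determinant-driven reweighting does, at the same computational cost in the linear model. Our bounds on $\cE_T$ match when $d\ge\log(\log T/\delta)$ and $T$ exceeds a fixed power of $d$. We have not determined the optimal order for smaller $d$, nor the optimal constant. The regret lower bound uses action sets that react to the learner, and we leave open whether oblivious ones suffice. The same pair of inequalities underlies many analyses in reinforcement learning and adaptive control, where the weights may remove a logarithm as well.

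\end{document}
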